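# Minimax kernel regression at every noise level using regularized determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In active kernel regression, we evaluate an unknown function from a Hilbert ball at $n$ points of our choice, with noise of variance $\sigma^2\ge0$, and estimate it in $L^2$. How small a risk do the eigenvalues of the kernel guarantee? Sharp answers are known for special eigenfunctions when noise dominates, while the bounds for arbitrary eigenfunctions lose factors in both the risk and the sample size.

We show that for every kernel, $n$ and $\sigma$, the minimax risk is at most the solution $\Phi$ of $\Phi=P\big((\sigma^2+\Phi)/n\big)$, where $P$ is Pinsker's white-noise risk. For polynomially decaying eigenvalues, this is asymptotically the exact worst case over eigenfunctions, uniformly down to $\sigma=0$ and against adaptive learners. For all other spectra it is tight up to a universal constant and $n+1$ extra samples, or one extra sample if $\sigma=0$. The proof turns the minimax problem into a family of Bayesian experimental design problems and solves each with a regularized determinantal point process.

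## 1 Introduction

Consider a probability space $(\mathcal X,\mu)$, orthonormal functions $\varphi_1,\varphi_2,\ldots$ in $L^2(\mu)$, and numbers $a_1\ge a_2\ge\dots>0$ tending to zero. An unknown function belongs to
$$\mathcal F=\Big\{f=\sum_jf_j\varphi_j:\ \sum_jf_j^2/a_j\le1\Big\}.$$
The main example is the unit ball of a reproducing kernel Hilbert space with eigenvalues $a_j$ and eigenfunctions $\varphi_j$. In general, we fix a measurable representative of each $f$.

A learner chooses $x_1,\dots,x_n$, possibly at random and adaptively. It observes $y_i=f(x_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2)$ and returns $\hat f$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm.

**Minimax risk.** Let $R_n(\mathcal F,\sigma)=\inf_{\text{learners}}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$.

**Spectral minimax risk.** Let $R_n^*(\sigma)$ be the supremum of $R_n(\mathcal F,\sigma)$ over all spaces and eigenfunctions, for the given sequence $(a_j)$.

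Guarantees for kernel methods are usually stated through the eigenvalues, and $R_n^*$ is the best guarantee of that form. Determining it involves two questions.

**Question 1:** What risk can be attained with no assumptions on the eigenfunctions?

**Question 2:** Are there eigenfunctions for which no learner does better?

The natural benchmark is the white-noise model, in which every $f_j$ is observed with noise variance $\lambda$. Pinsker [Pin80] showed that its linear minimax risk is
$$P(\lambda)=\inf_{\tau>0}\Big\{\tau^2+\lambda\sum_j\big(1-\tau/\sqrt{a_j}\big)_+^2\Big\}.$$
The usual translation $\lambda=\sigma^2/n$ fails at low noise, since it predicts zero error from $n$ noiseless samples. We show that it suffices to count the learner's own error as additional noise.

**Definition 1.** The *self-consistent Pinsker risk* $\Phi_n(\sigma)$ is the unique positive solution (see Lemma 8) of
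$$\Phi=P\Big(\frac{\sigma^2+\Phi}{n}\Big).$$

**Theorem 1.** *For every $\mathcal F$, every $n\ge1$ and every $\sigma\ge0$,*
$$R_n(\mathcal F,\sigma)\le\Phi_n(\sigma).$$
*This remains true for learners that are non-adaptive and linear in the responses.*

There are no lower-order terms, and the eigenfunctions need not be bounded. The next result answers Question 2.

**Theorem 2.**

*(a) For every spectrum, $n\ge1$ and $\sigma\ge0$,*
$$R_n^*(\sigma)\ge\tfrac1{48}\max\big\{\Phi_{n+1}(0),\ \Phi_{2n+1}(\sigma)\big\}.$$

*(b) Suppose that $0<\liminf a_{2j}/a_j\le\limsup a_{2j}/a_j<1$. Then for every $\sigma_{\max}<\infty$,*
$$\lim_{n\to\infty}\ \sup_{0\le\sigma\le\sigma_{\max}}\Big|\frac{R_n^*(\sigma)}{\Phi_n(\sigma)}-1\Big|=0.$$

**Remark.** For $a_j=j^{-2\beta}$ and fixed $\sigma>0$, part (b) gives Pinsker's constant. For $\sigma=0$ it gives the sharp constant for randomized recovery from function values:
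$$R_n^*(0)\sim(2\beta+1)\Big(\frac{\beta}{\beta+1}\Big)^{2\beta}n^{-2\beta}.$$

Theorem 1 follows from a statement about individual functions: any linear smoother with fewer than $n$ degrees of freedom can be imitated from $n$ point evaluations.

**Theorem 3.** *Let $\Theta$ be an operator on $L^2(\mu)$ with $\rho=\|\Theta\|_{\mathrm{HS}}^2/n<1$, and let $\eta>0$. There is a randomized, non-adaptive, linear learner using $n$ evaluations such that*
$$\mathbb E\|\hat f-f\|^2\le\frac{\|f-\Theta f\|^2+\rho\,\bar s}{1-\rho}+\eta\big(\|f\|^2+\bar s\big).\tag{1}$$
*This holds for all $f\in L^2(\mu)$ and all noise that, given the design, is independent and centered with variances $s(x_i)$. Here $\bar s=\int s\,d\mu$, and the learner does not know $s$.*

Our main tool comes from Dereziński, Liang and Mahoney [DLM19]. For Bayesian linear regression, they reweight an independent sample by the determinant of the posterior precision. The expected posterior covariance is then controlled in closed form, and the expected sample size grows by at most an effective dimension.

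That guarantee holds for *every* prior, so we can let an adversary choose the prior and apply convex duality. The added effective dimension becomes the term $\Phi$ in $\sigma^2+\Phi$. The process has random size, and the rejection step of [DLM19] would introduce error terms. We avoid them by proving that its learning curve is convex.

| | Eigenfunctions | Noise | Guarantee |
|---|---|---|---|
| [Nus85, Efr96, LDZL24] | specific systems | fixed $\sigma>0$ | sharp minimax constant |
| [Kri19, CD24] | arbitrary | $\sigma=0$ | up to factors in risk and $n$ |
| [CP19] | arbitrary | any | up to factors in risk and $n$ |
| [CM24, MS24] | concentrated | any | sharp risk of ridge regression |
| **this paper** | arbitrary | any | sharp spectral minimax risk |

*Table 1: Risk bounds for kernel regression from point evaluations. Sharpness in the last row is in the sense of Theorem 2.*

## 2 Related work

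We begin with sharp constants. Pinsker's theorem was carried over to Sobolev regression in [Nus85, Efr96] and to inner-product kernels on high-dimensional spheres in [LDZL24]. These results concern regimes where the risk is negligible compared with $\sigma^2$, so that $\Phi_n(\sigma)\sim P(\sigma^2/n)$. For a given random design, [PWX24] characterize the minimax risk over an ellipsoid up to a constant, by maximizing over Gaussian priors. Rates that remain valid as $\sigma\to0$ were obtained for Besov classes in [DNPPS25].

For arbitrary eigenfunctions, [WW07, Kri19] showed that random function values achieve the same polynomial rates as general linear measurements. The strongest general bounds we know use least squares on the top $m$ eigenfunctions:

- Chen and Price [CP19] lose a constant factor over $a_{m+1}$ once $n\ge Cm$.
- Chkifa and Dolbeault [CD24] lose a factor of order $(1-\sqrt{m/n})^{-2}$ for $m<n$.
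- Volume sampling [DW17] loses a factor $n+1$ when $m=n$.

Section 6 shows that Theorem 1 improves the resulting constant for polynomial spectra and the resulting order for stretched-exponential spectra. Minimax experimental design with unbiased estimators was introduced in [DCMW19], which proposes biased estimators using prior information as a future direction. Theorem 3 provides such estimators.

The fixed point in our bounds is familiar from Gaussian designs. Its Bayesian form is an approximation to Gaussian process learning curves due to Sollich [Sol99]. For a ridge filter, the main term of (1) is the predicted risk of kernel ridge regression [BCP20], proved under concentration assumptions on the features in [CM24, MS24]. Minimax versions for Gaussian measurements appear in [DJMM11, Dic16]. Our contribution is that a chosen design achieves the Gaussian prediction for every eigenbasis and every $n$, and that in the worst case no design improves on it asymptotically.

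We borrow several techniques. Poisson versions of the regularized process were used as surrogates for i.i.d. designs in [DLM20]. Without noise, Lemma 5 is the volume sampling formula of [GS12] (see also [BBC20]), and a noiseless counterpart of Lemma 6 appears in [FL24]. Least favorable Gaussian priors go back to [Pin80], and related duality arguments for randomized linear methods to [Nov92].

## 3 A regularized determinantal point process of fixed size

In this section $\mathcal X$ is finite and $\mu$ has full support. Let $f$ be a centered Gaussian function with covariance kernel $K$. Its covariance operator $\Omega$ on $L^2(\mu)$ has eigenvalues $\omega_j\ge0$. The noise is Gaussian with variance $s(x)>0$.

For a design $\mathbf x\in\mathcal X^k$, with repetitions allowed, the responses have covariance
$$C_{\mathbf x}=[K(x_i,x_l)]_{i,l\le k}+\operatorname{diag}\big(s(x_1),\dots,s(x_k)\big).$$
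Let $v_{\mathbf x}(x)$ be the posterior variance of $f(x)$. The posterior mean is linear in the responses and has Bayes risk $B(\mathbf x)=\int v_{\mathbf x}\,d\mu$.

**Definition 2.** The distribution $\mathrm{DPP}^k_{\mathrm{reg}}(\Omega,s)$ on $\mathcal X^k$ is
$$\Pr(\mathbf x)=\frac{\det C_{\mathbf x}}{Z_k}\prod_{i=1}^k\mu(x_i),\qquad Z_k=\mathbb E_{\mathbf x\sim\mu^k}\det C_{\mathbf x},\qquad Z_0=1.$$

For constant $s$, the weight $\det C_{\mathbf x}$ is proportional to the determinant of the posterior precision, as in [DLM19]. Define
$$\psi(\lambda)=\sum_j\frac{\lambda\omega_j}{\lambda+\omega_j}.$$

**Theorem 4.** *Let $\lambda>0$ solve $n\lambda=\bar s+\psi(\lambda)$. If $\mathbf x\sim\mathrm{DPP}^n_{\mathrm{reg}}(\Omega,s)$, then $\mathbb E\,B(\mathbf x)\le\psi(\lambda)$.*

The solution exists because $(\bar s+\psi(\lambda))/\lambda$ decreases continuously from $\infty$ to $0$. To prove the theorem, we compute the risk at each size, show that it is convex in the size, and compare it with a process of random size. Put $r_k=Z_{k+1}/Z_k$.

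**Lemma 5.** *If $\mathbf x\sim\mathrm{DPP}^k_{\mathrm{reg}}(\Omega,s)$, then $\mathbb E\,B(\mathbf x)=r_k-\bar s$. Moreover,*
$$g(z):=\sum_{k\ge0}\frac{Z_kz^k}{k!}=e^{\bar sz}\prod_j(1+\omega_jz).$$

**Proof.** By the Schur complement formula,
$$\det C_{(\mathbf x,x)}=\det C_{\mathbf x}\cdot\big(s(x)+v_{\mathbf x}(x)\big).$$
Integrating against $\mu^{k+1}$ and dividing by $Z_k$ gives the first claim.

For the second, expand along the diagonal part:
$$\det C_{\mathbf x}=\sum_{T\subseteq[k]}\det[K(x_i,x_l)]_{i,l\in T}\ \prod_{i\notin T}s(x_i).\tag{2}$$
A term with $|T|=m$ has expectation $m!\,e_m(\omega)\,\bar s^{\,k-m}$, where $e_m$ is the elementary symmetric polynomial. Therefore
$$\frac{Z_k}{k!}=\sum_{m\le k}e_m(\omega)\frac{\bar s^{\,k-m}}{(k-m)!},$$
which is the coefficient of $z^k$ in the stated product. ∎

**Remark.** Expansion (2) also gives a sampler, analogous to the decomposition in [DLM19]. Draw $m$ with probability proportional to $e_m(\omega)\bar s^{\,k-m}/(k-m)!$. Draw $m$ points from the ordinary size-$m$ determinantal process of $\Omega$, add $k-m$ independent points from $s\mu/\bar s$, and permute at random.

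**Lemma 6.** *The sequence $(r_k)_{k\ge0}$ is convex.*

**Proof.** We have $g^{(k)}(z)=e^{\bar sz}p_k(z)$, where the polynomials $p_{k+1}=\bar sp_k+p_k'$ all have the same degree. Since $g^{(k)}(z)\to0$ as $z\to-\infty$, Rolle's theorem shows inductively that all roots of $p_k$ are real and negative. Thus, for fixed $k$,
$$g^{(k)}(z)=Z_k\,e^{\bar sz}\prod_j(1+\gamma_jz)\qquad\text{with }\gamma_j>0.$$
Let $m_1=\bar s+\sum\gamma_j$, $m_2=\sum\gamma_j^2$ and $m_3=\sum\gamma_j^3$. Differentiating at zero gives
$$\frac{Z_{k+1}}{Z_k}=m_1,\qquad\frac{Z_{k+2}}{Z_k}=m_1^2-m_2,\qquad\frac{Z_{k+3}}{Z_k}=m_1^3-3m_1m_2+2m_3.$$
Consequently,
$$r_k-2r_{k+1}+r_{k+2}=\frac{2(m_1m_3-m_2^2)}{m_1(m_1^2-m_2)}.$$
The denominator is positive, and $m_2^2\le m_1m_3$ by Cauchy–Schwarz. ∎

**Proof of Theorem 4.** Set $z=1/\lambda$, and let $L$ be a random size with $\Pr(L=k)=Z_kz^k/(k!\,g(z))$. By Lemma 5,
$$\mathbb E\,r_L=\frac{g'(z)}{g(z)}=\bar s+\psi(\lambda),\qquad\mathbb E\,L=\frac{zg'(z)}{g(z)}=\frac{\bar s}{\lambda}+\sum_j\frac{\omega_j}{\lambda+\omega_j}=n.$$
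The last sum is the effective dimension. Jensen's inequality, applied to the piecewise linear extension of $(r_k)$, gives $r_n\le\mathbb E\,r_L$. Subtracting $\bar s$ completes the proof. ∎

## 4 Guarantees for minimax kernel regression

To use duality, we first bound the Bayes risk by an expression that is linear in the prior and in the noise variances.

**Corollary 7.** *In the setting of Theorem 4, if $\|\Theta\|_{\mathrm{HS}}^2\le\rho n$ with $\rho<1$, then*
$$\mathbb E\,B(\mathbf x)\le\frac{\operatorname{tr}\big((I-\Theta)\Omega(I-\Theta)^*\big)+\rho\bar s}{1-\rho}.$$

**Proof.** The convex quadratic $\Theta\mapsto\operatorname{tr}((I-\Theta)\Omega(I-\Theta)^*)+\lambda\|\Theta\|_{\mathrm{HS}}^2$ is minimized at $\Omega(\Omega+\lambda I)^{-1}$, with value $\psi(\lambda)$. Since $n\lambda=\bar s+\psi(\lambda)$,
$$\psi(\lambda)\le\operatorname{tr}\big((I-\Theta)\Omega(I-\Theta)^*\big)+\rho\big(\bar s+\psi(\lambda)\big).$$
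Rearrange and apply Theorem 4. ∎

**Proof of Theorem 3.** We only use $\|\Theta\|_{\mathrm{HS}}^2\le\rho n$.

*Finite domains.* A deterministic linear rule $\pi$ consists of a design $\mathbf x\in\mathcal X^n$ and functions $u_1,\dots,u_n$, and returns $\sum_iy_iu_i$. Its risk is
$$\Big\|f-\sum_if(x_i)u_i\Big\|^2+\sum_is(x_i)\|u_i\|^2=\langle f,E_\pi f\rangle+\nu_\pi\cdot s,$$
for an operator $E_\pi\succeq0$ and a nonnegative vector $\nu_\pi\in\mathbb R^{\mathcal X}$. Put
$$E_*=\frac{(I-\Theta)^*(I-\Theta)}{1-\rho},\qquad\nu_*=\frac{\rho}{1-\rho}\,\mu.$$
It suffices to show that the convex hull of the pairs $(E_\pi,\nu_\pi)$ meets the open convex set
$$\mathcal U=\{(E,\nu):\ E\prec E_*+\eta I,\ \ \nu<\nu_*+\eta\mu\}.$$
Indeed, a point of the intersection is a finite mixture of rules that satisfies (1).

Suppose the two sets are disjoint. Then a nonzero functional $(E,\nu)\mapsto\operatorname{tr}(\Omega E)+\nu\cdot s$ separates them. It is bounded above on $\mathcal U$, so $\Omega\succeq0$ and $s\ge0$. Every rule $\pi$ then satisfies
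$$\operatorname{tr}(\Omega E_\pi)+\nu_\pi\cdot s\ \ge\ \operatorname{tr}(\Omega E_*)+\nu_*\cdot s+\eta(\operatorname{tr}\Omega+\bar s),\tag{3}$$
and the last term is positive.

Apply Corollary 7 with prior covariance $\Omega$ and noise variances $s+\delta$, where $\delta>0$. Some design, together with its posterior mean, is a rule $\pi$ with
$$\operatorname{tr}(\Omega E_\pi)+\nu_\pi\cdot(s+\delta)\le\operatorname{tr}(\Omega E_*)+\nu_*\cdot s+\frac{\rho\delta}{1-\rho}.$$
For small $\delta$, this contradicts (3).

*General domains.* Fix $\eta'>0$. The operator $\Theta$ is compact and simple functions are dense. Hence there is a finite partition whose conditional expectation $\Pi$ satisfies $\|\Theta-\Theta'\|_{\mathrm{op}}\le\eta'$, where $\Theta'=\Pi\Theta\Pi$. Also $\|\Theta'\|_{\mathrm{HS}}\le\|\Theta\|_{\mathrm{HS}}$.

Run the finite-domain learner for $\Theta'$ and $\eta'$ on the cells of positive measure. Answer each query to a cell by evaluating at a fresh $\mu$-random point of that cell. With $h=f-\Pi f$, the responses are observations of $\Pi f$ with independent centered noise of average variance $\bar s+\|h\|^2$. The output is constant on cells, so it is orthogonal to $h$. The risk is therefore at most
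$$\|h\|^2+\frac{\|\Pi f-\Theta'f\|^2+\rho(\bar s+\|h\|^2)}{1-\rho}+\eta'(\|f\|^2+\bar s)=\frac{\|f-\Theta'f\|^2+\rho\bar s}{1-\rho}+\eta'(\|f\|^2+\bar s).$$
Taking $\eta'$ small enough in terms of $\eta$, $\rho$ and $\|\Theta\|_{\mathrm{op}}$ gives (1). ∎

Next we describe $\Phi_n$ explicitly. Write $b_j=a_j^{-1/2}$, and for $0<\tau<\sqrt{a_1}$ let
$$\theta_j=(1-\tau b_j)_+,\qquad N=\#\{j:\theta_j>0\},\qquad W=\sum_j\theta_j(1-\theta_j),\qquad\lambda=\tau^2/W.$$

**Lemma 8.** *There is a unique $\tau$ with $n=\sigma^2/\lambda+\sum_j\theta_j$. For this $\tau$,*
$$\Phi_n(\sigma)=\lambda\sum_j\theta_j=\tau^2+\lambda\sum_j\theta_j^2,\qquad n\lambda=\sigma^2+\Phi_n(\sigma).\tag{4}$$
*Moreover, for $t>0$ we have $P((\sigma^2+t)/n)\le t$ if and only if $t\ge\Phi_n(\sigma)$.*

**Proof.** Since $1/\lambda=\sum_jb_j(1/\tau-b_j)_+$, the map $\tau\mapsto\lambda$ is an increasing bijection onto $(0,\infty)$. The objective defining $P(\lambda)$ is convex, and its derivative at the corresponding $\tau$ is $2\tau-2\lambda W/\tau=0$. Thus
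$$P(\lambda)=\tau^2+\lambda\sum_j\theta_j^2=\lambda\sum_j\theta_j.$$
It follows that $(\sigma^2+P(\lambda))/\lambda$ decreases strictly and continuously from $\infty$ to $0$. Under the substitution $\lambda=(\sigma^2+t)/n$, the inequality $P(\lambda)\le t$ says that this ratio is at most $n$, and equality corresponds to equality. All claims follow. ∎

**Proof of Theorem 1.** Take $\Theta f=\sum_j\theta_jf_j\varphi_j$, with $\tau$ from Lemma 8. Then $\rho=\sum\theta_j^2/n<1$. Since $(1-\theta_j)^2\le\tau^2/a_j$, we have $\|f-\Theta f\|^2\le\tau^2$ on $\mathcal F$. Letting $\eta\to0$ in Theorem 3 gives
$$R_n(\mathcal F,\sigma)\le\frac{\tau^2+\rho\sigma^2}{1-\rho}.$$
By (4), $\Phi_n(\sigma)=\tau^2+\rho(\sigma^2+\Phi_n(\sigma))$, so the right side equals $\Phi_n(\sigma)$. ∎

## 5 Lower bounds

Both parts of Theorem 2 use a Gaussian prior under which every design has large Bayes risk. We give $[M]=\{1,\dots,M\}$ the uniform measure.

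**Lemma 9.** *Let a centered Gaussian function on $[M]$ have covariance eigenvalues $\omega_1,\dots,\omega_M$. Suppose that, with noise variance $\sigma^2$, every $\mathbf x\in[M]^n$ has $B(\mathbf x)\ge V$. Let $H=\sum_{j\le M}(\omega_j/a_j)\zeta_j^2$, with independent standard normal $\zeta_j$. Then for $0<\kappa\le1$,*
$$R_n^*(\sigma)\ge\kappa V\Big(1-\sqrt{3\Pr(\kappa H>1)}\Big).$$

**Proof.** View the eigenfunctions $\varphi_1,\dots,\varphi_M$ of the covariance as functions on $[M]\times[0,1]$, and complete them to an orthonormal basis. This defines $\mathcal F$. Draw $f$ from the prior with its covariance multiplied by $\kappa$, so that $\Pr(f\notin\mathcal F)=\Pr(\kappa H>1)$.

Condition on the learner's random seed and its transcript. Each query is determined by the seed and the earlier responses. The posterior is therefore the same Gaussian as for the realized design fixed in advance. Its covariance is $\kappa$ times the posterior covariance under the original prior with noise variance $\sigma^2/\kappa\ge\sigma^2$. Hence its trace is at least $\kappa V$.

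Under this posterior, $U=\|\hat f-f\|^2$ is the squared norm of a Gaussian vector. So $\mathbb EU\ge\kappa V$ and $\mathbb EU^2\le3(\mathbb EU)^2$. If $q$ is the posterior probability that $f\notin\mathcal F$, Cauchy–Schwarz gives
$$\mathbb E[U\mathbf 1_{f\in\mathcal F}]\ge\kappa V\big(1-\sqrt{3q}\big)_+.$$
Average over seeds and transcripts, using $\mathbb E\sqrt q\le\sqrt{\mathbb Eq}$. The averaged left side is at most the learner's worst-case risk on $\mathcal F$. ∎

**Proof of Theorem 2(a).** Fix $M$. Let $S=\sum_{j\le M}b_j$ and $\omega_j=1/(b_jS)$. Then $\mathbb EH=1$ and $\mathbb EH^2\le3$, so $\Pr(H>6)\le1/12$. Lemma 9 with $\kappa=1/6$ gives $R_n^*(\sigma)\ge V/12$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. We may thus choose the eigenfunctions so that the prior precision, in the orthonormal basis $\{\sqrt M\,\mathbf 1_x\}_{x\in[M]}$, has all diagonal entries equal to
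$$p=\frac1M\sum_j\frac1{\omega_j}=\frac{S^2}{M}.$$
Suppose $x$ is queried $n_x$ times. Even if all other coordinates are revealed, coordinate $x$ has posterior variance $1/(p+n_xM/\sigma^2)$. This is read as $1/p$ when $n_x=0$, also for $\sigma=0$. Counting unqueried points, or using convexity, we may take
$$V=\max\Big\{\frac{M(M-n)}{S^2},\ \frac{M}{p+n/\sigma^2}\Big\}.\tag{5}$$

*The first term.* Use the parameters of Lemma 8 for $\Phi_{n+1}(0)$. Then $\sum\theta_j=n+1$, $N>n+1$ and $\Phi_{n+1}(0)=(n+1)\tau^2/W$. Put
$$\Delta=\sum_{j\le n+1}(1-\theta_j)=\sum_{j>n+1}\theta_j.$$
Since $\theta_j$ is nonincreasing, $W\ge\theta_{n+1}\Delta+(1-\theta_{n+1})\Delta=\Delta$. Choose $M=n+1+\lfloor\Delta\rfloor$, which is at most $N$. Then $M-n\ge\Delta$ and $\tau S=\sum_{j\le M}(1-\theta_j)\le2\Delta$. Therefore
$$V\ge\frac{(n+1)\tau^2}{4\Delta}\ge\frac14\Phi_{n+1}(0).$$

*The second term.* Suppose $\ell=\sigma^2/n>0$. Since $p\le M/a_M$, the second term of (5) is at least $\frac12\min\{a_M,M\ell\}$. Let $m$ be the largest index with $a_m\ge m\ell$, or zero if there is none. Taking $\tau^2=a_{m+1}$ in the definition of $P$ gives
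$$P(\ell)\le a_{m+1}+m\ell\le2\max_M\min\{a_M,M\ell\}.$$
So some $M$ gives $V\ge P(\sigma^2/n)/4$.

We have shown $R_n^*(\sigma)\ge t/48$ for $t=\max\{\Phi_{n+1}(0),P(\sigma^2/n)\}$, where $P(0)=0$. Finally, monotonicity of $P$ and Lemma 8 give
$$P\Big(\frac{\sigma^2+t}{2n+1}\Big)\le\max\Big\{P\Big(\frac{\sigma^2}n\Big),\ P\Big(\frac t{n+1}\Big)\Big\}\le t.$$
Hence $t\ge\Phi_{2n+1}(\sigma)$. ∎

Part (b) uses random eigenfunctions, for which no design is appreciably better than a Gaussian one. It is proved in Appendix A.

## 6 Examples and scope

**Polynomial decay.** Let $a_j=j^{-2\beta}$. Riemann sums give
$$\sum_j\theta_j\sim\frac{\beta N}{\beta+1},\qquad W\sim\frac{\beta N}{(\beta+1)(2\beta+1)}.$$
By Lemma 8 and Theorem 2(b), uniformly over bounded $\sigma$,
$$R_n^*(\sigma)\sim(2\beta+1)N^{-2\beta},\qquad\text{where}\quad N+\frac{\sigma^2N^{2\beta+1}}{2\beta+1}=\frac{\beta+1}{\beta}\,n.$$
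Keeping only the second term on the left gives Pinsker's constant. Keeping only the first gives the noiseless constant. The transition occurs at $\sigma\asymp n^{-\beta}$.

Shrinkage matters even without noise. For $\beta=1$ we have $R_n^*(0)\sim\frac34n^{-2}$, whereas the best projection $\Theta$ in (1) gives only $\frac{27}4n^{-2}$.

**Stretched-exponential decay.** Let $a_j=\exp(-j^{1/p})$ with $p\ge1$, the type of decay of a Gaussian kernel under Gaussian inputs in $p$ dimensions. For $\sigma=0$, both $W$ and $N-n=\sum_{j\le N}(1-\theta_j)$ have order $n^{1-1/p}$, so $\tau^2\asymp a_n$. Theorems 1 and 2(a) give
$$R_n^*(0)\asymp n^{1/p}a_n.$$
The least squares bounds of Section 2 give order $\min\{n,n^{2/p}\}\,a_n$, which is polynomially larger for every $p>1$.

**Scope.** The hard eigenfunctions in Theorem 2 depend on $n$ and $\sigma$, and a particular kernel may be easier. The exact constant is proved only under the condition in part (b). The learner of Theorem 1 knows $\mathcal F$ and $\sigma$ and chooses its own points. We make no claim about i.i.d. designs or about running time.

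## A Proof of Theorem 2(b)

We use two standard facts about Gaussian variables.

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.
- For $M\ge N$, all singular values of an $M\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt M$, except with probability $2e^{-t^2/2}$.

Take $\tau,\theta_j,N,W,\lambda$ from Lemma 8 and write $\Phi=\Phi_n(\sigma)$. All estimates below are for large $n$, uniformly in $\sigma\le\sigma_{\max}$.

**Step 1: scales.** The hypothesis gives a constant $c>0$ with $a_{2j}\ge ca_j$ for all $j$. In particular, $a_j$ decays at most polynomially. Since $\Phi\le a_1$,
$$\frac{a_{N+1}}N\le\frac{\tau^2}W=\lambda\le\frac{\sigma_{\max}^2+a_1}n.$$
Thus $N\to\infty$ and $\log n=O(\log N)$. Also $ca_N\le\tau^2<a_N$.

The hypothesis also gives an integer $k$ with $a_{kj}\le a_j/4$ for large $j$. For $N/(2k)\le j\le N/k$, the number $\tau b_j$ is therefore at most $1/2$, and it is bounded away from zero. Hence $W\ge c_0N$ for some $c_0>0$ depending only on the spectrum.

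Rescale the functions and the noise so that $\lambda=1$. This does not change $R_n^*/\Phi$. Put $\omega_j=\theta_j/(1-\theta_j)$. Now
$$c_0N\le\tau^2=W\le\Phi=\sum_j\theta_j\le N,\qquad n=\sigma^2+\Phi,\qquad\frac{\omega_j}{a_j}=\frac{\theta_j(1-\theta_j)}W.\tag{6}$$

**Step 2: the prior.** Fix $0<\eta<c_0/8$. From here on, constants in $O(\cdot)$ may depend on $\eta$. Set
$$M=\lceil N/\eta^2\rceil,\qquad s_0=\eta a_M,\qquad\Omega=\operatorname{diag}\big(\min\{\omega_j,1/\eta\}\big)_{j\le N}.$$
Then $s_0\le\eta\tau^2\le\eta\Phi$, and $1/s_0=O(1/N)$ because $a_{2j}\ge ca_j$.

For a matrix $\Gamma\in\mathbb R^{M\times N}$, consider the prior on $[M]$ given by
$$f=\Gamma w+u,\qquad w\sim\mathcal N(0,\Omega),\quad u\sim\mathcal N(0,s_0I_M),$$
with $w$ and $u$ independent. We draw $\Gamma$ with independent standard normal entries and show that some realization is hard for all designs.

**Step 3: one design.** Fix multiplicities $(n_i)_{i\le M}$ summing to $n$. Let $Y$ consist of the rows of $\Gamma$ with $n_i\ge1$, and let $D=\operatorname{diag}(s_0+\sigma^2/n_i)$ on those rows. The average responses at the distinct points are sufficient for $w$. Define
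$$G=(\Omega^{-1}+Y^\top D^{-1}Y)^{-1},\qquad Q=(D+Y\Omega Y^\top)^{-1},\qquad J=\Omega Y^\top Q=GY^\top D^{-1}.$$
The matrix $G$ is the posterior covariance of $w$. For every $Y$,
$$\|G\|_{\mathrm{op}}\le1/\eta,\qquad\|Q\|_{\mathrm{op}}=O(1/N),\qquad J^\top J\preceq Q/\eta.\tag{7}$$

The gradients of $\operatorname{tr}G$ and $\operatorname{tr}Q$ with respect to $Y$ are $-2J^\top G$ and $-2QJ^\top$. Both have rank at most $N$. By (7), the two traces are therefore Lipschitz in Frobenius norm, with constants $O(1)$ and $O(1/N)$ respectively. Let $e=\mathbb E\operatorname{tr}G$ and $q=\mathbb E\operatorname{tr}Q$.

Direct calculation gives
$$JY=I-G\Omega^{-1},\qquad YJ=I-DQ,\qquad\frac{\partial J_{ji}}{\partial Y_{ij}}=G_{jj}Q_{ii}-J_{ji}^2.$$
By Gaussian integration by parts, $\mathbb E[J_{ji}Y_{ij}]=\mathbb E[G_{jj}Q_{ii}-J_{ji}^2]$. Sum this over $i$, and separately over $j$. Using (7) and the variance bounds for the traces, we obtain
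$$1-\frac{\mathbb EG_{jj}}{\Omega_{jj}}\le\mathbb E[G_{jj}\operatorname{tr}Q]\le q\,\mathbb EG_{jj}+O(1/N),\tag{8}$$
$$1-D_{ii}\,\mathbb EQ_{ii}=\mathbb E\big[Q_{ii}\operatorname{tr}G-(J^\top J)_{ii}\big]\ge e\,\mathbb EQ_{ii}-O(1/N).\tag{9}$$

Let $t=\min\{1,(\sigma^2+e)/n\}>0$. Since $1/(D_{ii}+e)\le n_i/(\sigma^2+e)$, inequality (9) gives $q\le(1+O(1/N))/t$. Insert this in (8) and use $1/\Omega_{jj}\le1/\omega_j+\eta/t$. For large $N$,
$$e\ge(1-2\eta)\sum_{j\le N}\frac{t\omega_j}{t+\omega_j}\ge(1-2\eta)\,t\,\Phi\,\big(1+c_0(1-t)\big).\tag{10}$$
The second inequality uses (6) and $\omega_j/(t+\omega_j)\ge\theta_j+(1-t)\theta_j(1-\theta_j)$.

If $t<1$, then $e=tn-\sigma^2\le t\Phi$, and (10) forces $1-t\le4\eta/c_0$. In either case,
$$e\ge(1-2\eta)(1-4\eta/c_0)\,\Phi.$$

**Step 4: all designs.** There are at most $(n+1)^M=\exp(O(N\log N))$ multiplicity vectors. For each of them, $\operatorname{tr}G<e-N^{3/4}$ has probability at most $\exp(-c'N^{3/2})$, where $c'>0$ depends only on $\eta$ and the spectrum. By a union bound, for large $N$ there is a $\Gamma$ with both of the following properties:

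- All singular values of $\Gamma/\sqrt M$ lie in $[1-2\eta,1+2\eta]$.
- Every design has $\operatorname{tr}G\ge(1-C\eta)\Phi$.

Here and below, $C$ denotes constants depending only on $c_0$. Fix this $\Gamma$. The posterior error of $f$ is the sum of the posterior errors of $\Gamma w$ and $u$. By the triangle inequality, every design satisfies
$$\sqrt{B(\mathbf x)}\ge(1-2\eta)\sqrt{\operatorname{tr}G}-\sqrt{s_0},\qquad\text{so}\qquad B(\mathbf x)\ge(1-C\sqrt\eta)\,\Phi.$$

**Step 5: returning to the ball.** The covariance operator of $f$ is $(\Gamma\Omega\Gamma^\top+s_0I)/M$. Its $j$th largest eigenvalue is at most $(1+2\eta)^2\omega_j+s_0/M$. By (6), the variable $H$ of Lemma 9 has mean at most $(1+2\eta)^2+\eta$. Each of its weights is $O(1/N)$, so its variance is $O(1/N)$.

Take $\kappa=1/((1+2\eta)^2+2\eta)$. Chebyshev's inequality gives $\Pr(\kappa H>1)\to0$, and Lemma 9 yields
$$\liminf_{n\to\infty}\ \inf_{\sigma\le\sigma_{\max}}\frac{R_n^*(\sigma)}{\Phi_n(\sigma)}\ge\kappa\,(1-C\sqrt\eta).$$
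Let $\eta\to0$. Theorem 1 supplies the matching upper bound. ∎
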